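# On the Potential Maximizing Equilibria of the PageRank Centrality Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Catalano, Castaldo, Como, and Fagnani, each of $n$ players places a prescribed number of out-links so as to maximize her PageRank. The potential maximizers of this game have so far been analyzed only for discount factors close to $1$. We prove a bound on the potential that holds for every discount factor and every out-degree profile, and is attained exactly by disjoint unions of cliques. When no such union exists, the number of nodes that a maximizer leaves outside sink cliques is bounded by a polynomial in the largest out-degree. We then consider a common out-degree $d$, with remainder $r$ of $n$ modulo $d+1$. If $d\ge cr^3$, for an absolute constant $c$, then for every discount factor a maximizer consists of isolated cliques and one component of order $d+1+r$. If the discount factor exceeds a threshold depending only on $d$, then for every $n$ at most $c$ sink components are not cliques. In the latter regime we determine the maximizers when $(d+1)/r$ is an odd integer. These results also correct the earlier description of the maximizers.

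## 1. Introduction

PageRank [2] ranks the nodes of a network by the stationary distribution of a random walk that follows a link with probability $\beta$ and restarts otherwise. A node can influence its rank through its out-links, so competition for centrality drives network formation. Catalano, Castaldo, Como, and Fagnani [5] study the game in which node $i$ must place exactly $d_i$ links. They show that it has an ordinal potential and that best responses are local, and they classify the recursive equilibria when all out-degrees equal $1$ or all equal $2$. Related games appear in [8, 9].

Among the many equilibria, noisy best response dynamics select the potential maximizers as the noise vanishes [5, Corollary 1]. These are the subject of Theorems 3 and 4 of [5], which require $\beta$ to exceed a threshold that may depend on $n$. For a common out-degree $d$, Theorem 4 states that maximizers are unions of cliques if $d+1$ divides $n$, and that all their components have order $d+1$ or $d+2$ if $n>d(d+1)$.

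In this paper, we treat all discount factors and all out-degree profiles. Two effects emerge.

- *Cliques are selected for every $\beta\in(0,1)$.* If the profile can be realized by disjoint cliques, these are precisely the maximizers (Theorem 1). In every case, at most $16(\Delta+1)^{10}$ nodes lie outside sink cliques, where $\Delta$ is the largest out-degree (Theorem 2).
- *Surplus nodes concentrate.* Let all out-degrees equal $d$, and let $r$ be the remainder of $n$ modulo $d+1$. If $d\ge cr^3$, all $r$ surplus nodes join one component, for every $\beta$ (Theorem 4). If $\beta>\bar\beta(d)$, only $O(d)$ nodes lie outside sink cliques, for every $r$, and this order is optimal (Theorem 5).

The second effect conflicts with [5]. Example 1 below shows that Theorems 3 and 4(ii) of [5] fail for $d=2$ and $n=8$, and Remark 1 locates the cause. Theorem 4(i) of [5] is true and is a special case of our Theorem 1. All numbering and comments refer to the arXiv text of [5].

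Maximizing the potential amounts to maximizing a weighted count of closed walks of all lengths in a directed graph. Such expansions are standard for spanning trees [14], whose number in a connected undirected graph is bounded below in terms of the degrees in [1, 11]. For undirected regular graphs and one fixed length, the extremal density of closed walks is determined in [13]. The effect of a remainder on the number of triangles is studied in [6] under a maximum degree constraint, and in [4, 7] for regular graphs. As in [4], we analyze a small component through its complement. These works do not cover our problem, in which links are directed, in-degrees are free, and the different lengths compete.

Section 2 recalls the game and writes its potential as a determinant. Section 3 deals with general profiles and Section 4 with homogeneous ones. Section 5 lists what remains open.

Constants implicit in $O(\cdot)$ are absolute. In proofs with a small parameter $\varepsilon$, the symbol $o(1)$ denotes a quantity tending to $0$ with $\varepsilon$, uniformly in all other parameters. The all-one vector and matrix are $\mathbf 1$ and $J$, and $\|\cdot\|$ is the spectral norm.

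## 2. Centrality Games and Their Potential

Fix a set $\mathcal V$ of $n$ nodes, out-degrees $1\le d_i<n$, a discount factor $\beta\in(0,1)$, and a probability vector $\eta$ with positive entries. A *configuration* $x$ assigns to each node $i$ a set $x_i\subseteq\mathcal V\setminus\{i\}$ of $d_i$ out-neighbors. It defines a directed graph $\mathcal G(x)$ with adjacency matrix $A$ and normalized adjacency matrix $R_{ij}=A_{ij}/d_i$. The utility of $i$ is her stationary probability under $P=\beta R+(1-\beta)\mathbf 1\eta^\top$.

*Components* are strongly connected components. A component is a *sink* if no link leaves it, and a *source* if it is not a sink and no link enters it. It is *isolated* if no link enters or leaves it. Two opposite links form an *undirected link*. A node is *exceptional* if it does not belong to a sink that is a clique.

Let $Z(x)$ be the sum, over all rooted spanning trees on $\mathcal V$ directed towards their root, of the product of the entries of $P$ along the tree. Then $-\log Z$ is an ordinal potential [5, Proposition 1]. We write $\mathcal X^Z$ for its set of maximizers. The next formula is a form of the known relation between the spectra of $P$ and $R$ [12].

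**Lemma 1.** *We have $Z(x)=\det(I-\beta R)/(1-\beta)$. In particular, $\mathcal X^Z$ does not depend on $\eta$.*

*Proof.* By the matrix-tree theorem, $Z$ is the sum of the principal minors of order $n-1$ of $I-P$. Since $(I-P)\mathbf 1=0$, this is the determinant of the map induced by $I-P$ on $\mathbb R^{\mathcal V}/\mathrm{span}(\mathbf 1)$. The matrix $I-\beta R$ induces the same map and has eigenvalue $1-\beta$ on $\mathbf 1$. ∎

A configuration is *recursive* if every sequence of best responses starting from it can be continued so as to return to it. Section 4.1 uses the following facts.

- **(F1)** Potential maximizers are recursive. Every configuration reached from a recursive one by best responses is a Nash equilibrium [5, Lemma 2].
- **(F2)** Given $i$, let $h$ be the unique solution of $h(i)=1$ and $h(j)=\frac{\beta}{d_j}\sum_{l\in x_j}h(l)$ for $j\ne i$. The best responses of $i$ are the sets of $d_i$ other nodes with the largest values of $h$. This is [5, Proposition 2], since $h$ is a decreasing affine function of the hitting times used there. Note that $h(j)>0$ exactly when $i$ is reachable from $j$.
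- **(F3)** In a recursive configuration all components are sinks, except possibly for one source. If all out-degrees equal $d$, this source is a clique of order at most $d$ [5, Theorem 2 and Remark 2].

## 3. Potential Maximizers for General Out-Degree Profiles

### 3.1 A Sharp Bound on the Potential

We first add a loop at every node. Put
$$B=I+A,\qquad k_i=d_i+1,\qquad w_i=\frac{\beta}{d_i+\beta},\qquad \theta_i=k_iw_i,\qquad W=\mathrm{diag}(w_i).$$
Then $\beta\le\theta_i\le 2\beta/(1+\beta)<1$ and $I-\beta R=\mathrm{diag}(1+\beta/d_i)(I-WB)$. As $WB$ has row sums $\theta_i$,
$$\log\det(I-\beta R)=\sum_i\log(1+\beta/d_i)-\sum_{m\ge1}\frac{\operatorname{tr}(WB)^m}{m}.\tag{1}$$

An *$m$-walk* is a sequence $(v_1,\dots,v_m)$ with $B_{v_lv_{l+1}}=1$ for $l<m$. It is *closed* if $B_{v_mv_1}=1$ and *open* otherwise. Consider the Markov chain with transition probabilities $B_{uv}/k_u$, started at $v_1=i$. Let $\omega_m(i)$ be the probability that its first $m$ states form an open walk, and define
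$$\delta_m(x)=\sum_i\frac{\theta_i^m}{k_i}-\operatorname{tr}(WB)^m .$$
Note that $\delta_1=0$.

**Lemma 2.** *For every configuration $x$ and every $m\ge1$,*
$$\sum_i\frac{\theta_i^m}{k_i}\,\omega_m(i)\;\le\;\delta_m(x)\;\le\sum_{i\text{ exceptional}}\frac{\theta_i^m}{k_i}.$$

*Proof.* We have
$$\sum_i\frac{\theta_i^m}{k_i}\bigl(1-\omega_m(i)\bigr)=\sum_{(v_1,\dots,v_m)\text{ closed}}\theta_{v_1}^m\frac{k_{v_m}}{k_{v_1}}\prod_{l=1}^m\frac1{k_{v_l}}.$$
Average the summand over the $m$ cyclic rotations of the walk. The factors $\theta_{v_1}^mk_{v_m}/k_{v_1}$ have geometric mean $\prod_l\theta_{v_l}$. By the AM–GM inequality, the sum is at least $\sum_{\text{closed}}\prod_lw_{v_l}=\operatorname{tr}(WB)^m$. This is the lower bound.

A sink clique contributes the same amount to both terms of $\delta_m$. Discarding all other closed walks gives the upper bound. ∎

**Theorem 1 (Optimality of cliques).** *For every out-degree profile, every $\beta\in(0,1)$, and every configuration $x$,*
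$$(1-\beta)Z(x)\ \ge\ L:=\prod_{i\in\mathcal V}\Bigl[(1-\beta)\bigl(1+\beta/d_i\bigr)^{d_i}\Bigr]^{1/(d_i+1)},$$
*with equality if and only if $\mathcal G(x)$ is a union of isolated cliques. Hence, if for each $a$ the number of nodes of out-degree $a$ is a multiple of $a+1$, then $\mathcal X^Z$ consists exactly of these unions.*

*Proof.* Since $(1+\beta/d_i)(1-\theta_i)=1-\beta$, Lemma 1 and (1) give
$$\log\frac{(1-\beta)Z(x)}{L}=\sum_{m\ge2}\frac{\delta_m(x)}m.\tag{2}$$
By Lemma 2, all terms are nonnegative, and they vanish for a union of isolated cliques.

Conversely, if $\delta_3=0$, then every $3$-walk is closed. The walks $(u,u,v)$ show that the relation $B$ is symmetric, and general $3$-walks then show that it is transitive. Its equivalence classes are isolated cliques. ∎

### 3.2 The Number of Exceptional Nodes

Let $\Delta=\max_id_i$ and $\kappa=\Delta+1$. We first show that exceptional nodes are costly at every length $m\ge3$.

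**Lemma 3.** *If $x$ has $N$ exceptional nodes, then $\delta_m(x)\ge N\beta^m/(2\kappa^5)$ for all $m\ge3$.*

*Proof.* Call $u$ *bad* if there is an open walk $(u,v,z)$. Then $\omega_3(u)\ge\kappa^{-2}$. For $m\ge4$, put $\alpha=\omega_{m-3}(u)$. Three pauses at $u$ followed by an open $(m-3)$-walk from $u$ give $\omega_m(u)\ge\alpha\kappa^{-3}$. A closed $(m-3)$-walk from $u$ followed by $u,v,z$ gives $\omega_m(u)\ge(1-\alpha)\kappa^{-3}$. Thus $\omega_m(u)\ge1/(2\kappa^3)$ for all $m\ge3$.

Now suppose that neither $u$ nor any in-neighbor of $u$ is bad, and let $Q=x_u\cup\{u\}$. A node that is not bad has all its out-links reciprocated, so no node of $Q$ is bad. The walks $(v,u,v')$ with $v,v'\in Q$ are therefore closed, and $Q$ is a clique. If $v\in Q$ links to $z\ne u$, then $(u,v,z)$ is closed, so $z$ links to $u$. Hence $z$ is not bad, and $z\in Q$. Thus $Q$ is a sink clique.

Every exceptional node is therefore bad or an out-neighbor of a bad node. So there are at least $N/\kappa$ bad nodes, and Lemma 2 applies. ∎

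For small $\beta$, the term $\delta_2$ can dominate (2). We thus need a competitor that minimizes it exactly.

**Lemma 4.** *Some configuration minimizing $\delta_2$ has at most $2\kappa^5$ exceptional nodes.*

*Proof.* We have $\operatorname{tr}(WB)^2=\sum_iw_i^2+2\sum w_iw_j$, where the last sum runs over undirected links. Among simple undirected graphs $H$ with $\deg_H(i)\le d_i$, choose one maximizing $\sum_{ij\in H}w_iw_j$. Call $i$ *saturated* if $\deg_H(i)=d_i$. Subject to the first choice, maximize the number of *full cliques*, meaning complete components with all nodes saturated. Any completion of $H$ to a configuration minimizes $\delta_2$ and has the full cliques as sinks.

Let $\mathcal V_a=\{i:d_i=a\}$. We cover the nodes of $\mathcal V_a$ outside full cliques by balls of radius $3$ in $H$.

Unsaturated nodes are pairwise adjacent, since otherwise an edge could be added. One ball covers them.

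Let $b\ne a$. Suppose that $uu'$ and $vv'$ are edges with $u,v\in\mathcal V_a$, $u',v'\in\mathcal V_b$, and $\mathrm{dist}(u,v)\ge4$. Replacing them by $uv$ and $u'v'$ gains $(w_u-w_{u'})^2>0$, which is impossible. So one ball covers the nodes of $\mathcal V_a$ with a neighbor in $\mathcal V_b$.

The remaining nodes are saturated and have all their neighbors in $\mathcal V_a$. Suppose that $u_0,\dots,u_a$ are such nodes at pairwise distance at least $4$, and label the neighbors of $u_s$ as $u_{st}$, $t\ne s$. For all $s<t$, replace $u_su_{st}$ and $u_tu_{ts}$ by $u_su_t$ and $u_{st}u_{ts}$. This preserves simplicity, degrees, weight, and all full cliques, and it creates a new full clique. This is impossible, so $a$ balls cover the remaining nodes.

Each of the at most $\Delta$ classes thus needs at most $2\Delta$ balls, and each ball has at most $\kappa^3$ nodes. ∎

**Theorem 2 (Bounded number of exceptional nodes).** *For every out-degree profile and every $\beta\in(0,1)$, each $x\in\mathcal X^Z$ has at most $16(\Delta+1)^{10}$ exceptional nodes.*

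*Proof.* Let $\varphi(t)=\sum_{m\ge3}t^m/m$. The derivative of $\varphi(2\beta/(1+\beta))$ is $8\varphi'(\beta)/(1+\beta)^3$, so $\varphi(\theta_i)\le8\varphi(\beta)$. Let $x$ have $N$ exceptional nodes, and let $y$ be given by Lemma 4. Since $Z(x)\le Z(y)$ and $\delta_2(x)\ge\delta_2(y)$, equation (2) and Lemmas 2 and 3 yield
$$\frac{N\varphi(\beta)}{2\kappa^5}\le\sum_{m\ge3}\frac{\delta_m(x)}m\le\sum_{m\ge3}\frac{\delta_m(y)}m\le2\kappa^5\cdot\frac{8\varphi(\beta)}2 .\qquad∎$$

### 3.3 Discount Factors Close to One

Let $s(x)$ be the number of sinks of $\mathcal G(x)$. Its maximum $s^*$ is the largest number of disjoint nonempty sets $Q$ with $|Q|>\max_{i\in Q}d_i$. The eigenvalue $1$ of $R$ has algebraic multiplicity $s(x)$, so Lemma 1 gives
$$Z(x)\asymp(1-\beta)^{s(x)-1}\qquad\text{as }\beta\to1.\tag{3}$$
Theorem 2 makes the resulting selection uniform in $n$.

**Theorem 3 (Maximal number of sinks).** *There is $\bar\beta(\Delta)<1$, depending only on $\Delta$, such that $s(x)=s^*$ whenever $\beta>\bar\beta(\Delta)$ and $x\in\mathcal X^Z$.*

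*Proof.* Fix the profile. By (3), a maximizer $y$ for some discount factor sufficiently close to $1$ has $s(y)=s^*$. Both $x$ and $y$ have at most $16\kappa^{10}$ exceptional nodes. Their numbers of sink cliques of each order therefore differ by at most $16\kappa^{10}$.

The determinant $\det(I-\beta R)$ factors over the sink cliques and the set of exceptional nodes. After common factors are cancelled, $Z(x)/Z(y)$ thus belongs to a finite family of rational functions of $\beta$ that depends only on $\Delta$. Choose $\bar\beta(\Delta)$ so that every member tending to $+\infty$ as $\beta\uparrow1$ exceeds $1$ on $(\bar\beta(\Delta),1)$. If $s(x)<s^*$, then (3) gives $Z(x)>Z(y)$, a contradiction. ∎

**Remark 1.** Let $\mu(x)$ be the largest number of nodes from which a single node is reachable, denoted $m(x)$ in [5]. Proposition 4 of [5] has the exponent $n-\mu(x)$ in place of $s(x)-1$ in (3), and Theorem 3 there deduces that maximizers minimize $\mu$. The computation overlooks that a tree rooted at $i$ may use links of $\mathcal G(x)$ between nodes that cannot reach $i$. For two disjoint triangles, the exponent is $1$ rather than $3$.

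## 4. Potential Maximizers for Homogeneous Out-Degree Profiles

From now on, all out-degrees equal $d$. We drop the indices from $k=d+1$, $w$, and $\theta=kw$, and write
$$n=qk+r,\quad 0\le r<k,\qquad \rho=r/k,\qquad S=B/k.$$
By (1), $\mathcal X^Z$ is the set of maximizers of
$$\Phi(x)=\sum_{m\ge2}\frac{\theta^m}{m}\operatorname{tr}S^m.$$
The number of open $m$-walks is $D_m=k^m(q+\rho-\operatorname{tr}S^m)$. In particular, $D_2$ counts unreciprocated links. Let $p_a\in\{0,1\}$ be the parity of $da$. Since $D_2\equiv nd\equiv rd\pmod 2$, we have $D_2\ge p_r$.

### 4.1 Source Components

The following result sharpens (F3). For $d\le2$ it is contained in the classifications of [5].

**Proposition 1.** *If a recursive configuration has a source, then this source is a $d$-clique and all sinks are $k$-cliques. In particular, $r=d$.*

*Proof.* Let the source $\mathcal S$ have order $s\le d$. Take a sink $Q$, a node $i\in Q$, and $h$ as in (F2). Write $v_0=i$ and $x_i=\{v_1,\dots,v_d\}$, with $1>h(v_1)\ge\dots\ge h(v_d)$. The nodes $v_0,\dots,v_d$ carry the $k$ largest values of $h$. Moreover, $h(v)=w\sum_uB_{vu}h(u)$ for $v\neq i$.

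By (F2), the nodes of $\mathcal S$ can, through best responses, direct all their outside links to $T=\{v_0,\dots,v_{k-s-1}\}$. This does not change $h$ on $Q$. On $\mathcal S$, the function $h$ now equals the solution $a$ of $a=w(h(T)+sa)$, where $h(T)=\sum_{u\in T}h(u)$. Every $v\in Q\setminus\{i\}$ satisfies
$$h(v)\le w\bigl(h(T)+s\,h(v_{k-s})\bigr).$$
Taking $v=v_{k-s}$ gives $h(v_{k-s})\le a$, and then $h(v)\le a$ for all such $v$. By (F1), node $i$ still plays a best response, so $a\le h(v_d)$. Thus $h(v_1)=\dots=h(v_d)=a$ and $a=w(1+da)$.

It follows that each node of $Q$ with value $a$ links to $i$, and otherwise only to nodes with value $a$. No link leaves the set formed by these nodes and $i$, so this set is $Q$. Hence all other nodes of $Q$ link to $i$. As $i$ was arbitrary, $Q$ is a clique.

Suppose that $s<d$, so that $v_1\in T$. Replacing her link to $v_1$ by a link into $\mathcal S$ is a best response for $i$. After this move, consider the function $h'$ of (F2) for the node $v_1$. Each of the $k+s-2\ge d$ nodes of $(Q\cup\mathcal S)\setminus\{i,v_1\}$ links to $i$, to $v_1$, and to $d-2$ other such nodes. By uniqueness, $h'$ has a common value $b>0$ on them, while $h'(i)=\beta b<b$. Since $v_1$ links to $i$, she is not playing a best response. This contradicts (F1). ∎

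### 4.2 Blocks and Their Complements

A *block of excess $a$*, where $0\le a<k$, is a set of $N=k+a$ nodes that no link leaves. On a block we have $B=J-C$, where $C$ is the adjacency matrix of a loopless graph with all out-degrees equal to $a$. Any such $C$ can occur. Passing to the quotient by $\mathbf 1$ shows that
$$\operatorname{tr}(J-C)^m=k^m+(-1)^m(\operatorname{tr}C^m-a^m).$$
So the contribution of the block to $\Phi$ exceeds that of a $k$-clique by
$$f(C)=\sum_{m\ge2}\frac{(-w)^m}{m}\bigl(\operatorname{tr}C^m-a^m\bigr)=U(a)-\sum_{m\ge2}\frac{w^m}{m}g_m.\tag{4}$$
Here
$$U(a)=\sum_{m\ge2\text{ even}}\frac{ka^{m-1}w^m}{m}+\sum_{m\ge3\text{ odd}}\frac{a^mw^m}{m},\qquad g_m=\begin{cases}Na^{m-1}-\operatorname{tr}C^m&m\text{ even},\\ \operatorname{tr}C^m&m\text{ odd}.\end{cases}$$
Note that $0\le g_m\le Na^{m-1}$ and that $g_2$ counts the unreciprocated links of $C$. Let $M(a)$ be the maximum of $f$ over blocks of excess $a$.

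**Lemma 5.** *For positive excesses $a$ and $b$:*

*(i) $M(a)\le U(a)-p_aw^2/2$. Moreover, $f(C)=U(a)$ if and only if $C$ is a disjoint union of complete bipartite graphs $K_{a,a}$.*

*(ii) If $a\le k/10$, then $M(a)\ge U(a)-p_aw^2/2-O(a^4w^4)$.*

*(iii) If $a+b<k$, then $U(a+b)\ge U(a)+U(b)+a^2bw^3$.*

*Proof.* (i) The bound follows from $g_2\equiv Na\equiv da\pmod2$. If $g_2=g_4=0$, then $C$ is undirected and the ends of every walk with three steps are adjacent. As $C$ has no loops, its components are complete bipartite. Conversely, all $g_m$ vanish for a union of copies of $K_{a,a}$.

(ii) Choose $N'\equiv N\pmod{2a}$ with $9a\le N'<11a$, and cover $N-N'$ nodes by copies of $K_{a,a}$. Identify the other nodes with $\mathbb Z_{N'}$. The residues strictly between $N'/3$ and $2N'/3$ form a symmetric set of at least $a+1$ elements, whose circulant graph is triangle-free.

If $aN'$ is even, use the circulant graph of a symmetric subset of size $a$. Otherwise, use a symmetric subset of size $a+1$ containing $\pm(N'-1)/2$. These two residues generate a Hamilton cycle. Of that cycle, keep only a matching that misses one node and one directed link from the missed node.

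In both cases $g_2=p_a$, $g_3=0$, and $g_m\le11a^m$ for $m\ge4$. Now apply (4).

(iii) The function $U$ is a power series with nonnegative coefficients and no constant term. Its cubic term supplies the stated gain. ∎

**Lemma 6.** *There is an absolute constant $c_0$ with the following property. If $x\in\mathcal X^Z$ is partitioned into $q$ blocks, two of which have excesses $1\le b\le a\le k/20$, then*
$$M(a+b)\le M(a)+M(b)\qquad\text{and}\qquad b\le c_0a^2/k.$$

*Proof.* The two blocks can be replaced by a $k$-clique and an optimal block of excess $a+b$, which gives the first inequality. Since $p_{a+b}\le p_a+p_b$, Lemma 5 then yields $a^2bw^3\le O(a^4w^4)$. Finally, $w<1/k$. ∎

**Example 1.** Let $d=2$ and $n=8$. There are at most two sinks, so every configuration with $\mu(x)\le4$ splits into two blocks of four nodes. By Lemma 5(i), the best such configuration is a pair of $4$-rings, for which
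$$\det(I-\beta R)=(1-\beta)^2(1+\beta)^2.$$
A triangle together with a $5$-ring gives the smaller value
$$(1-\beta)^2\Bigl(1+\frac\beta2\Bigr)^2\Bigl(1+\frac\beta2-\frac{\beta^2}4\Bigr)^2=(1-\beta)^2\Bigl(1+\beta-\frac{\beta^3}8\Bigr)^2.$$
So, for every $\beta$, no maximizer minimizes $\mu$, and none consists of isolated components of order $3$ or $4$. This contradicts Theorems 3 and 4(ii) of [5].

### 4.3 Arbitrary Discount Factors

We start with a spectral bound and a clustering result, both valid for every configuration.

**Lemma 7.** *The eigenvalues of $S$ satisfy $\sum|\lambda|^2\le q+\rho$. Moreover, $\operatorname{tr}S^m\le q+\rho^{m/2}$ for all $m\ge2$.*

*Proof.* Schur's inequality [10] gives $\sum|\lambda|^2\le\sum_{u,v}S_{uv}^2=q+\rho$. The numbers $|\lambda|^2$ lie in $[0,1]$. By convexity, the sum of their powers $m/2$ is largest when $q$ of them equal $1$ and one equals $\rho$. ∎

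Given a partition of $\mathcal V$, a link is *crossing* if its ends lie in different parts. The *cost* $E$ of the partition is the number of crossing links plus the number of ordered pairs $(u,v)$ in a common part with $B_{uv}=0$.

Counting the out-links of each part $Q$ gives $\sum_Q|Q|\cdot\bigl||Q|-k\bigr|\le E$. Call a part *proper* if $k/2\le|Q|\le2k$. Then
$$\sum_{Q\text{ not proper}}|Q|+\sum_{Q\text{ proper}}\bigl||Q|-k\bigr|\le\frac{2E}{k}.\tag{5}$$
In particular, the number $q'$ of proper parts satisfies $|q'k-n|\le2E/k$.

**Lemma 8.** *Every configuration has a partition of cost $O(D_2+D_3/k)$.*

*Proof.* We use min-wise hashing [3]. Let $\mathcal N_u$ consist of $u$ and the nodes joined to it by undirected links. There are at most $2D_3$ triples $(u,v,z)$ with $u,z\in\mathcal N_v$ and $z\notin\mathcal N_u$, because one of $(u,v,z)$ and $(z,v,u)$ is open. Hence
$$\sum_u\sum_{v\in\mathcal N_u}|\mathcal N_v\setminus\mathcal N_u|=\sum_u\sum_{z\notin\mathcal N_u}|\mathcal N_u\cap\mathcal N_z|\le2D_3.$$

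At most $2D_2/k$ nodes have $|\mathcal N_u|<k/2$, and we make them singletons. Their undirected links, together with all unreciprocated links, contribute $O(D_2)$ crossing links.

Order $\mathcal V$ uniformly at random, and group the other nodes $u$ according to the first element of $\mathcal N_u$. Two of them are grouped together with probability $|\mathcal N_u\cap\mathcal N_v|/|\mathcal N_u\cup\mathcal N_v|$, and the denominator is at least $k/2$. By the displayed bound, the remaining expected cost is $O(D_3/k)$. ∎

**Theorem 4 (Maximizers for every discount factor).** *There is an absolute constant $c$ such that, for all $1\le d<n$, all $\beta\in(0,1)$, and all $x\in\mathcal X^Z$:*

*(i) if $r\ne d$, every component of $\mathcal G(x)$ is isolated;*

*(ii) at most $cd^3$ nodes are exceptional, and some partition into $q$ sets of size $d+1$ and one set of size $r$ has at most $cd^2$ crossing links;*

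*(iii) if $d\ge cr^3$, then $\mathcal G(x)$ consists of $q-1$ isolated $(d+1)$-cliques and one isolated component of order $d+1+r$.*

*Proof.* (i) This follows from (F1), (F3), and Proposition 1.

(ii) We first show that $D_2=O(k^2)$ and $D_3=O(k^3)$.

If $\theta\ge1/2$, compare $x$ with $q$ cliques and a source $r$-clique, for which $\operatorname{tr}S^m=q+\rho^m$. This gives
$$\sum_{m\ge2}\frac{\theta^m}m\bigl(q+\rho^{m/2}-\operatorname{tr}S^m\bigr)\le\sum_{m\ge1}\frac{\rho^{m/2}-\rho^m}{m}=\log(1+\sqrt\rho)<1.$$
All terms on the left are nonnegative by Lemma 7, and those with $m=2,3$ give the claim.

If $\theta<1/2$, compare $x$ with $q-1$ cliques and a block having exactly $p_r$ unreciprocated links. Such a block is obtained by completing an undirected graph on $k+r$ nodes in which all degrees are $d$, except for $p_r$ nodes of degree $d-1$. This competitor has at most $2k^m$ open $m$-walks. Hence
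$$(D_2-p_r)w^2/2+D_3w^3/3\le2\varphi(\theta)\le4\theta^3/3,$$
and the claim follows again.

If $u$ is neither the first nor the middle node of an open $3$-walk, then $x_u\cup\{u\}$ is a $k$-clique, and hence a sink. So at most $2D_3=O(k^3)$ nodes are exceptional.

Lemma 8 provides a partition of cost $O(k^2)$. Mark all nodes in parts that are not proper, and $|Q|-k$ nodes in each proper part with $|Q|>k$. If $q'>q$, also mark all nodes of $q'-q$ proper parts. By (5), $O(k)$ nodes are marked. Redistribute them to obtain the required sizes. Every new crossing link has a marked tail, or has a marked head and lies within an old proper part. There are $O(k^2)$ such links.

(iii) The case $r=0$ is Theorem 1. Assume $1\le r^3\le\varepsilon k$, with $\varepsilon$ a sufficiently small absolute constant.

*Step 1: an approximate partition.* Lemma 5(ii) gives $M(r)\ge(kr-p_r)w^2/2$. Comparing $x$ with $q-1$ cliques and an optimal block, we obtain
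$$\frac{\theta^2(D_2-p_r)}{2k^2}+\frac{\theta^3}{3}\bigl(q-\operatorname{tr}S^3\bigr)\le\sum_{m\ge4}\frac{\theta^m}m\bigl(\operatorname{tr}S^m-q\bigr).\tag{6}$$
By Lemma 7, the right-hand side is at most $O(\theta^4\rho^2)$, and $\operatorname{tr}S^3\le q+\rho^{3/2}$. Therefore
$$D_3=O(rk^2),\qquad D_2\le1+O(k^2\rho^{3/2})=o(k).$$

Lemma 8 gives a partition of cost $O(rk)$. By (5), it has exactly $q$ proper parts and $O(r)$ other nodes. Adding these nodes to a proper part keeps the cost $O(rk)$. Now choose a partition of least cost among those with at most $q$ parts. By (5) again, it has exactly $q$ parts $Q_j$, of sizes $k+r_j$, with $\sum_j|r_j|=O(r)$.

Let $Q(v)$ be the part containing $v$, and put $b(v,Q)=\sum_{u\in Q}B_{uv}$. The number of links between $v$ and $Q$, in both directions, is $2b(v,Q)+o(k)$, because $D_2=o(k)$. Moving $v$ cannot lower the cost, so
$$b(v,Q(v))-b(v,Q)\ge-o(k)\qquad\text{for every part }Q.\tag{7}$$
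Let $X$ be the adjacency matrix of the crossing links, let $e_v$ be its row sums, and put $e=\sum_ve_v=O(rk)$. In Steps 2 and 3 we suppose that $e\ge1$ and derive a contradiction.

*Step 2: crossing links reduce the number of closed $3$-walks.* Write the restriction of $B$ to $Q_j$ as $J-C_j$. At a node $v$, the matrix $C_j$ has row sum $r_j+e_v$ and column sum $|Q_j|-b(v,Q_j)$. Expanding the cube gives
$$\operatorname{tr}(J-C_j)^3=k^3+r_j^3-3\sum_{v\in Q_j}e_v\bigl(b(v,Q_j)-r_j\bigr)-\operatorname{tr}C_j^3.$$
A closed $3$-walk meeting exactly two parts has one node alone in its part. So there are at most $3\sum_{(v,u)\text{ crossing}}b(v,Q(u))$ such walks. Those meeting three parts number at most $\operatorname{tr}X^3\le e^{3/2}=o(ek)$. Since $r^3=o(k)$, we get
$$\operatorname{tr}B^3\le qk^3-3\sum_{(v,u)\text{ crossing}}\bigl[b(v,Q(v))-b(v,Q(u))\bigr]+o(ek).$$

Each bracket is at least $-o(k)$ by (7). It is also at least $k-2e_v-2D_2$, and hence at least $k/2-o(k)$ when $e_v\le k/4$.

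The set $Y=\{v:e_v>k/4\}$ has $O(r)$ nodes. For $v\in Y$, all but $D_2+|Y|=o(e_v)$ of its crossing out-links are reciprocated and end outside $Y$. Reversing these links shows that at least $(1/2-o(1))e$ crossing links have their tail outside $Y$. Hence
$$\operatorname{tr}B^3\le qk^3-(3/4-o(1))ek\le qk^3-ek/2.\tag{8}$$

*Step 3: longer walks cannot compensate.* Inserting (8) into (6) gives $e+D_2=O(r^2)$. Let $C$ be block diagonal with blocks $C_j$. Delete its at most $D_2$ nonzero entries whose transposed entry is zero. Then, for each $v$, delete $e_v$ symmetric pairs of entries at $v$, or all of them if fewer remain.

The resulting matrix is symmetric and nonnegative with row sums $O(r)$, so it has norm $O(r)$. The deleted part and $X$ have $O(r^2)$ nonzero entries, so they also have norm $O(r)$. Thus $\|S-\Pi\|=O(\rho)$, where $\Pi$ is the orthogonal projection, of rank $q$, onto the vectors that are constant on each part.

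By the Bauer–Fike theorem [10], all eigenvalues of $\Pi+t(S-\Pi)$, $0\le t\le1$, lie within $O(\rho)$ of $\{0,1\}$. By continuity, exactly $n-q$ eigenvalues of $S$ have modulus $O(\rho)$. By Lemma 7, their squared moduli sum to at most
$$2\sum_{\text{all }\lambda}\bigl(|\lambda|^2-|\lambda|^3\bigr)\le2\bigl(q+\rho-\operatorname{tr}S^3\bigr)=2D_3/k^3=O(\rho).$$
The other $q$ eigenvalues have modulus at most $1$. So the right-hand side of (6) is at most $O(\theta^4\rho^3)=o(\theta^4/k^2)$. By (8), its left-hand side is at least $\theta^3/(6k^2)$. This contradiction shows that $e=0$.

*Step 4: only one block has positive excess.* The parts are now blocks, with excesses $r_j\ge0$ summing to $r$. If two excesses were positive, Lemma 6 would give $1\le c_0r^2/k=o(1)$. So $q-1$ blocks are cliques. The remaining block has $k+r<2k$ nodes and therefore contains only one sink. As $r\ne d$, it is an isolated component by (i). ∎

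### 4.4 Discount Factors Close to One

Lemma 6 leaves open the possibility of many blocks with rapidly decreasing excesses. To exclude it, we estimate the gain from adding one node to an optimal block.

**Lemma 9.** *Let $\varepsilon>0$ be sufficiently small. If $\theta\ge1/2$ and $\sqrt k/\varepsilon\le a\le\varepsilon k$, then*
$$M(a+1)\ge M(a)+\tfrac12kw^2+\tfrac12a^2w^3.$$

*Proof.* Let $C$ attain $M(a)$. Since $1/(2k)\le w<1/k$ and $a^2\ge k$, equation (4) and Lemma 5(ii) give
$$g_2=O(a^4/k^2)=o(a^2),\qquad g_3=O(a^4/k)=o(a^3),\qquad g_4=O(a^4).$$
All links in this proof are links of $C$ or of the enlarged complement $C'$ constructed below.

*A sparse set.* There are at most $g_3+ag_2=o(a^3)$ triples $(v,u,u')$ with links $v\to u$, $v\to u'$, and $u\to u'$. Indeed, either $u'\to v$ closes a triangle, or $v\to u'$ is unreciprocated. So some out-neighborhood spans $o(a^2)$ links. Adding any further node gives a set $T$ of $a+1$ nodes that spans $o(a^2)$ links.

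*A matching.* Call a pair $\{u,v\}$ *heavy* if it is an undirected link, or if both $(C^2)_{uv}$ and $(C^2)_{vu}$ exceed $a/2$. Call it *light* otherwise. Each node belongs to at most $3a$ heavy pairs. Give each pair the weight $(C^2)_{uv}+(C^2)_{vu}$. All terms in
$$g_4=\sum_{u,v}(C^2)_{uv}\bigl(a-(C^2)_{vu}\bigr)$$
are nonnegative, so the light pairs have total weight at most $4g_4/a=O(a^3)$. At most $g_2$ of them carry a link.

On the $k-1$ nodes outside $T$, the light pairs form a graph of minimum degree at least $k-2-3a$. By Dirac's theorem, a graph of order at least $3$ whose minimum degree is at least half its order is Hamiltonian. Applying this repeatedly gives at least $k/5$ edge-disjoint Hamilton cycles, and hence as many edge-disjoint matchings that each miss at most one node.

By averaging, one of these matchings has weight $O(a^3/k)=o(a^2)$ and has only $O(g_2/k)$ pairs carrying a link. Discard those pairs. The number of unmatched nodes outside $T$ is then $\ell\le1+O(g_2/k)=o(a^2/k)$.

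*The new complement.* Add a new node $z$ and join it to $T$ by undirected links. Add the matching as undirected links, and add a link to $z$ from each of the $\ell$ unmatched nodes. The resulting graph $C'$ has $k+a+1$ nodes, all out-degrees equal to $a+1$, and at most $2k$ new links. We compare $f(C')$ with $f(C)$ term by term in the first sum of (4).

- The term $m=2$ increases by $(k-\ell)w^2/2=kw^2/2-o(a^2w^3)$.
- There are at most $o(a^2)+(a+1)\ell=o(a^2)$ directed triangles through $z$. Every other new triangle uses exactly one matching link, so their number is at most the weight of the matching. The term $m=3$ therefore increases by at least $(1-o(1))a^2w^3$.
- For even $m\ge4$, the trace does not decrease, so the term decreases by at most $(a+1)^{m-1}w^m$.
- For odd $m\ge5$, a given link occurs at a given position in at most $(a+1)^{m-2}$ closed walks. So the term decreases by at most $2k(a+1)^{m-2}w^m$.

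The last two losses sum to $O(a^3w^4)=o(a^2w^3)$, which proves the claim. ∎

**Theorem 5 (Maximizers for large discount factors).** *There are an absolute constant $c$ and thresholds $\bar\beta(d)<1$ such that, for all $1\le d<n$ and $\beta\in(\bar\beta(d),1)$:*

*(i) every $x\in\mathcal X^Z$ has exactly $q$ sinks, at most $c$ of which are not cliques, and so it has at most $c(d+1)+r$ exceptional nodes;*

*(ii) if $r\ge1$ and $(d+1)/r$ is an odd integer, then $x\in\mathcal X^Z$ if and only if $\mathcal G(x)$ consists of $q-1$ isolated $(d+1)$-cliques and one isolated component whose complement is a disjoint union of copies of $K_{r,r}$.*

*Proof.* Take $\bar\beta(d)\ge1/2$ as in Theorem 3, so that $\theta\ge1/2$. Every $x\in\mathcal X^Z$ then has $s^*=q$ sinks.

(i) If there is a source, Proposition 1 gives the claim. Otherwise, the sinks form a partition into $q$ blocks whose excesses sum to $r<k$. Fix a sufficiently small absolute constant $\varepsilon$. Fewer than $2/\varepsilon$ excesses exceed $\varepsilon k/2$.

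Consider two blocks with excesses $1\le b\le a\le\varepsilon k/2$. By Lemma 6, $b\le c_0a^2/k\le c_0\varepsilon a$. If $a\ge\sqrt k/\varepsilon$, then $b$ applications of Lemma 9 give
$$M(a+b)-M(a)\ge\tfrac12bkw^2+\tfrac12a^2bw^3>U(b)\ge M(b),$$
because $U(b)=\tfrac12bkw^2+O(b^3w^3)$. This contradicts Lemma 6. Hence $a<\sqrt k/\varepsilon$ and $b\le c_0/\varepsilon^2$.

If a third block has positive excess at most $b$, then Lemma 6 gives $1\le c_0b^2/k$, so that $k\le c_0^3/\varepsilon^4$. In that case the number of positive excesses is at most $r<c_0^3/\varepsilon^4$. In every other case it is at most $2+2/\varepsilon$.

(ii) Here $k\ge3r$, so $r\ne d$ and there is no source. For any partition into $q$ blocks, with complements $C_j$ and excesses $r_j$, Lemma 5 gives
$$\sum_jf(C_j)\le\sum_jU(r_j)\le U(r).$$
Equality holds throughout exactly when a single excess is positive and the corresponding complement is a union of copies of $K_{r,r}$. Such a block exists because $2r$ divides $k+r$. It has only one sink, so it is an isolated component by Theorem 4(i). ∎

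**Remark 2.** The maximizers in (ii) have $d+1+r$ exceptional nodes, so the order $d$ in (i) cannot be lowered. For $d+1=3r$, they have a component of order $4(d+1)/3$, however large $n$ is.

## 5. Conclusion

For every discount factor and every out-degree profile, potential maximizers place all nodes in sink cliques, up to a number of exceptions that depends only on the largest out-degree. For homogeneous profiles, the surplus nodes gather in one component when $d\ge cr^3$, and in boundedly many components when $\beta>\bar\beta(d)$.

We have not determined the exceptional part for all remainders. In particular, we do not know whether the bound $O(d^3)$ in Theorem 4(ii) can be replaced by $O(d)$ for every $\beta$, or whether Theorem 5(i) holds with $c=1$. The threshold $\bar\beta(d)$ is not explicit, and the exponent in Theorem 2 has not been optimized.
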